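# A CUBE-ROOT LAW FOR PVT-TYPE MINIMIZATION OF A NONSMOOTH CONVEX FUNCTION WITH SUBPROBLEMS OF PROPORTIONAL DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the parallel rounds needed to minimize a convex function of $n$ variables when each processor solves exactly a regularized subproblem in $m<n$ variables and returns its solution, the function value and a subgradient. The function has a minimizer in the unit ball and subgradients of norm at most $1+\|x\|$. A randomized algorithm with $\mathrm{poly}(n/\varepsilon)$ processors reaches accuracy $\varepsilon$ in $(n-m)^{1/3}\,\mathrm{poly}\big(\frac nm\log\frac n\varepsilon\big)$ rounds. Conversely, for $\varepsilon\le cn^{-1/2}$, every randomized algorithm with $p$ processors needs on the order of $((n-m)/\log(np))^{1/3}$ rounds, even for strongly convex functions. The bounds agree up to logarithmic factors when $m$ is at least a fixed fraction of $n$, $\varepsilon=n^{-a}$ with fixed $a\ge1$, and $p$ is a sufficiently large power of $n$. An appendix shows how a Moreau-Yosida gradient of small mean square can be evaluated at a random point by $m$-dimensional subproblems.

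*2020 Mathematics Subject Classification:* 90C25, 90C60, 68W10, 68Q17.

*Key words:* parallel variable transformation, Moreau-Yosida regularization, variable metric, random subspace, round complexity.

## 1. Introduction

The parallel variable transformation (PVT) algorithm of Fukushima [9], which extends the parallel variable distribution of Ferris and Mangasarian [8], lets each processor minimize the objective over an affine subspace. For a nonsmooth objective such steps can stall at a nonoptimal point. Pang and Xia [16] therefore applied PVT to the Moreau-Yosida regularization, and studied its convergence for strongly convex functions and its linear rate under further conditions.

Each evaluation of that regularization is a minimization in all $n$ variables. This leaves open how fast a nonsmooth convex function can be minimized if no processor ever solves a problem of full dimension.

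We study this question for the problem

$$\min_{x\in R^n}f(x),\qquad f\in\mathcal F_n. \tag{1.1}$$

Here $\mathcal F_n$ consists of the convex functions $f:R^n\to R$ that have a minimizer in the unit ball and satisfy $\|g\|\le1+\|x\|$ for $g\in\partial f(x)$. The minimum is denoted by $f^*$.

We reverse the order of the two operations in [16], restricting first and regularizing afterwards. A *subproblem* is given by a point $x$ and an $n\times m$ matrix $A$, and reads

$$\min_{y\in R^m}\ f(x+Ay)+\tfrac12\|y\|^2. \tag{1.2}$$

Its *answer* consists of the optimal point $u=x+Ay$, the value $f(u)$, and a subgradient certifying optimality:

$$g\in\partial f(u),\qquad u+AA^\top g=x. \tag{1.3}$$

Such a certificate is the usual convention for exact subspace search, see [5]. If $g$ is not unique, it is selected by any fixed measurable rule. Replacing $\frac12\|y\|^2$ by another strictly convex quadratic gives the same class of subproblems, by an affine change of $y$.

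In one *round*, $p$ processors solve one subproblem each. Between rounds an algorithm may compute freely with the answers, but it has no other access to $f$.

The choice $A=0$ gives a subgradient. Known methods therefore need $O(n\log(1/\varepsilon))$ rounds [15], or $\tilde O(n^{1/3}\varepsilon^{-2/3})$ rounds (Bubeck, Jiang, Lee, Li and Sidford [2], improving on [6]). For $\varepsilon\le1/n$ neither bound is below order $n$. Lower bounds for parallel subgradient evaluations go back to Nemirovski [14], see also [1, 4]. For Lipschitz functions on the unit ball, [2] shows that $\tilde\Omega(\sqrt n)$ rounds of polynomially many evaluations are necessary. These lower bounds concern local information and do not apply to (1.2).

We prove that, with $\mathrm{poly}(n/\varepsilon)$ processors,

$$C(n-m)^{1/3}\Big(\frac nm\log\frac n\varepsilon\Big)^{C}$$

rounds suffice (Theorem 4.1), and that the cube root cannot be improved (Theorem 5.1). For example, take subproblems in one percent of the variables and accuracy $n^{-10}$. Then $n^{1/3}$ rounds are necessary and sufficient, up to logarithms, for a sufficiently large polynomial number of processors.

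Only rounds are optimized here. The constants are large, the number of processors grows with $1/\varepsilon$, and the sharp dependence on $n/m$ is not determined.

The algorithm performs descent on a Gaussian average of a variable metric Moreau-Yosida regularization. This potential has range $\tilde O(n)$, so only $\tilde O(n/T^2)$ steps can have a gradient longer than about $T$. The main new step deals with the shorter gradients. Each of them, multiplied by $2/T$, can be subtracted from an average of subgradients by biasing one Gaussian coordinate. Convexity limits how much can be subtracted in the direction of a solution. As a result, $T$ such steps halve, in expectation and up to a fixed additive term, a quantity that bounds the error. Balancing $n/T^2$ against $T$ gives the cube root.

Several ingredients have precedents:

- Gaussian smoothing was used for parallel minimization in [6, 2].
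- Counting metric updates by a determinant is familiar from [3].
- Fixing Gaussian coordinates one at a time is related to stochastic localization [7].
- The iteration in the appendix is the iterative Hessian sketch [17] applied to a dual problem, that is, dual random projection [19, 11]. We add its linear convergence at a random point without smoothness or structural assumptions.
- The lower bound builds on the chain of [14] and the wall of [2]. Its new step is Lemma 5.1.

Throughout, $\xi$ is a standard Gaussian vector, and $c,C$ are positive absolute constants whose values may change. The following known properties are used.

**P1** [10]. Let $h:R^n\to R$ be convex and $F(z)=\min_u\{h(u)+\frac12\|u-z\|^2\}$. Then $F$ is convex, $g=\nabla F$ is 1-Lipschitz, and the minimizer is $\pi(z)=z-g(z)$. Moreover $g(z)\in\partial h(\pi(z))$ and

$$F(z)=h(\pi(z))+\tfrac12\|g(z)\|^2=\max_v\{\langle v,z\rangle-h^*(v)-\tfrac12\|v\|^2\}.$$

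**P2** [12]. A 1-Lipschitz function of $\xi$ has variance at most 1, and exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. If $v$ is uniform on the unit sphere of $R^d$, then $\Pr(|\langle v,a\rangle|>u\|a\|)\le2e^{-du^2/2}$. Its squared distance from a fixed subspace of codimension $r$ is at least $2r/(3d)$ with probability at least $1-e^{-cr}$.

**P3** [13, Theorem 1.4]. Let $A$ be $n\times m$ with independent $N(0,1/m)$ entries. For bounded $S\subset R^n$ put $\mathrm{gw}(S)=E\sup_{x\in S}\langle\xi,x\rangle$. With probability at least $1-e^{-u^2}$,

$$\sup_{x\in S}\big|\|A^\top x\|-\|x\|\big|\le Cm^{-1/2}\big(\mathrm{gw}(S)+u\sup_{x\in S}\|x\|\big).$$

Section 2 describes one phase of the algorithm and bounds its length. Section 3 proves that a phase succeeds. Section 4 gives the rate of convergence, and Section 5 the lower bound. The evaluation of proximal points is treated in the appendix.

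## 2. A variable metric PVT-type algorithm

A phase is applied to a convex function $\psi:R^n\to R$ and seeks a point with $\psi\le1$. Put $h=\max(\psi,0)$.

BASIC NOTATIONS

Let $N\ge n$ be an integer, and let $c_0=c_2/80$, where $c_2$ is the small constant of Proposition 6.1. Set

$$\alpha=m/n,\quad \Lambda=\log N,\quad T=\lceil n^{1/3}\rceil,\quad \eta=c_0\alpha^3/\Lambda,$$

$$W=\eta n\Lambda,\quad D=3000\,n\Lambda,\quad \gamma=\frac{\eta T}{2\Lambda},\quad k=\frac{\eta n}{T},$$

$$R=\lceil3\log_2N\rceil,\quad J=\lceil10\Lambda\rceil,\quad L=700\,T(\Lambda^3/\eta+\Lambda/\eta^2).$$

A *state* is a pair $s=(\mu,\Sigma)$, with $\mu\in R^n$ and $\Sigma$ positive definite. Write $B=\Sigma^{1/2}$ and $h_s(z)=h(\mu+Bz)$. Let $F_s,g_s,\pi_s$ correspond to $h_s$ as in P1, and define

$$V(s)=EF_s(\xi),\qquad \bar g_s=Eg_s(\xi),\qquad H_s=E\,g_s(\xi)\xi^\top .$$

For an orthogonal projector $\Pi$ and a vector $w$ with $\Pi w=0$, put

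$$M(s,w,\Pi)=E\,g_s(w+\Pi\xi)(\Pi\xi)^\top .$$

An *estimate* of the pair $(\bar g_s,H_s)$, or of $M(s,w,\Pi)$, is the corresponding average over $N^{12}$ independent samples. At each sample, $g_s$ is replaced by the result of $J$ steps of the algorithm in the appendix. An estimate takes $J$ rounds. It is *accurate* if its error, in the Euclidean or Frobenius norm, is at most $N^{-3}$.

The following assumptions hold in Sections 2 and 3.

**(A1)** $Eh(\xi/N)\le2W$.

**(A2)** There is a point $\bar x$ with $\|\bar x\|\le N$ and $\psi(\bar x)\le-D$.

**(A3)** $n$ exceeds a sufficiently large absolute constant, and $5T^2\Lambda^2\le\eta^3n$.

From (A3) we obtain $\eta\ge n^{-1/9}$ and $\Lambda\le n^{1/6}$, and also

$$1\le\gamma\le n/2,\quad T\Lambda^2\le n,\quad 5T^2\Lambda^3\le W\le n/160,\quad R\le5\Lambda,\quad L\le n. \tag{2.1}$$

**Settling Procedure:** for the current state $s=(\mu,\Sigma)$

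**Step S1 Parallelization.** Compute an estimate $(\hat g,\hat H)$ of $(\bar g_s,H_s)$.

**Step S2 Descent.** If $\|\hat g\|>\gamma$, replace $\mu$ by $\mu-B\hat g$ and go to Step S1.

**Step S3 Expansion.** Let $P$ be the spectral projector of $\hat H\hat H^\top+N^{-2}\Sigma$ for the eigenvalues below $4\eta^2$. If $\operatorname{rank}P>k$, replace $\Sigma$ by $B(I+\eta P)^2B$ and go to Step S1. Otherwise stop. The state is then called *settled*.

**End of the Settling Procedure**

**Phase Algorithm**

**Step 0 Initialization.** Settle the state $(0,N^{-2}I)$. Take the result as the current state and as the *reference state* $s_0=(\mu_0,\Sigma_0)$. Write $B_0=\Sigma_0^{1/2}$.

**Step 1 Epoch.** Set $w=0$ and $\Pi=I$. Perform Steps 1a–1c for $t=1,\dots,T$.

**Step 1a Enlargement.** Compute an estimate $\hat M$ of $M(s_0,w,\Pi)$. Put $Q=\hat M\hat M^\top+N^{-2}\Sigma_0$, and let $P$ be its spectral projector for the eigenvalues below $\eta^2$. Add $\eta^2B_0PQ^{-1}B_0$ to the current $\Sigma$.

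**Step 1b Settling.** Settle the current state. Denote the result by $s_t=(\mu_t,\Sigma_t)$ and its last gradient estimate by $\hat g_t$.

**Step 1c Fixing a coordinate.** Put

$$G_t=\Sigma_t^{-1/2}\hat g_t,\qquad b=-\tfrac2T\hat M^\top Q^{-1}B_0G_t .$$

Write $b=\|b\|e$, with $e$ a unit vector in the range of $\Pi$. Draw $\zeta\in[-\Lambda,\Lambda]$ with density proportional to $(1+\|b\|\zeta)\exp(-\zeta^2/2)$. Replace $w$ by $w+\zeta e$ and $\Pi$ by $\Pi-ee^\top$.

**Step 2 New reference.** Choose the new reference state uniformly from $s_1,\dots,s_T$, leaving the current state unchanged. Return to Step 1 until $R$ epochs are complete.

**Step 3 Output.** Apply $J$ steps of the algorithm in the appendix to $h_{s_0}$ at a fresh point $\xi$. Return $\mu_0+B_0u_J$.

**End of the Phase Algorithm**

**Remarks.**

(i) The phase is abandoned if it asks for more than $L$ estimates.

(ii) Step 1c is well defined, because $\hat M=\hat M\Pi$ and, by Lemma 2.2 below, $\|b\|\le1/\Lambda$.

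(iii) A subproblem $(x,A)$ for $h_s$ is the subproblem $(\mu+Bx,BA)$ for $h$. In an implementation it is solved for $\psi$. If the answer has $\psi(u)\le1$, the phase stops successfully. Otherwise $h=\psi$ near $u$, and the answer is valid for $h$. It therefore suffices to analyze the run with answers for $h$, and to show that its output has $h\le1$.

(iv) In the *corrected run*, every inaccurate estimate is replaced by the exact value. We analyze this run first. Lemma 3.3 shows that it is unlikely to differ from the actual one.

**Lemma 2.1.** *Let $s=(\mu,\Sigma)$, let $d\in R^n$, let $P$ be an orthogonal projector, and let $S\succeq0$. Then*

$$V(\mu+Bd,\Sigma)\le V(s)+\langle\bar g_s,d\rangle+\tfrac12\|d\|^2, \tag{2.2}$$

$$V(\mu,B(I+\eta P)^2B)\le V(s)+\eta\operatorname{tr}(PH_s)+\tfrac12\eta^2\operatorname{rank}P, \tag{2.3}$$

$$V(\mu,\Sigma+S)\le V(s)+\tfrac12\operatorname{rank}S. \tag{2.4}$$

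*Proof.* Inequality (2.2) follows from P1. For any matrix $K$, possibly rectangular, with $KK^\top$ positive definite, a singular value decomposition gives

$$V(\mu,KK^\top)=E\min_y\{h(\mu+K(\xi+y))+\tfrac12\|y\|^2\}.$$

Take $K=B(I+\eta P)$. Since $\|(I+\eta P)^{-1}\|\le1$, the minimum is at most $F_s(\xi+\eta P\xi)$. Now P1 gives (2.3).

For (2.4), take $K=[B,K']$, where $K'K'^\top=S$ and $K'$ has $\operatorname{rank}S$ columns. Choose the additional coordinates of $y$ to cancel those of $\xi$. □

**Lemma 2.2.** *The current matrix $\Sigma$ never decreases, and each increment has norm at most $N^2$. In Step 1c,*

$$\|b\|\le\frac1\Lambda,\qquad \Big\|B_0^{-1}\hat Mb+\frac2TG_t\Big\|\le\frac1{N\Lambda}. \tag{2.5}$$

*Proof.* In Step S3 the increment is $(2\eta+\eta^2)BPB$, and $\|BP\|\le2\eta N$. In Step 1a the increment lies between $0$ and $\eta^2B_0Q^{-1}B_0\preceq\eta^2N^2I$. This proves the first assertion.

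Before Step 1a we have $\Sigma\succeq\Sigma_0$. Hence

$$\Sigma_t\succeq B_0(I+\eta^2PQ^{-1})B_0\succeq\eta^2B_0Q^{-1}B_0 .$$

For $y=\frac2TQ^{-1}B_0G_t$ it follows that

$$\|\hat M^\top y\|^2+N^{-2}\|B_0y\|^2=y^\top Qy\le\frac{4\|\hat g_t\|^2}{T^2\eta^2}\le\frac1{\Lambda^2}.$$

Finally, $b=-\hat M^\top y$ and $B_0^{-1}\hat Mb+\frac2TG_t=N^{-2}B_0y$. □

**Lemma 2.3.** *In the corrected run, the projector of Step 1a has rank at most $2k$.*

*Proof.* We have $\|w\|^2\le T\Lambda^2$ and $\operatorname{rank}(I-\Pi)\le T$. Bessel's inequality, applied to each component, and P1 give

$$\|M(s_0,w,\Pi)-H_{s_0}\Pi\|_F^2\le E\|g_{s_0}(w+\Pi\xi)-g_{s_0}(\xi)\|^2\le T\Lambda^2+T.$$

Let $\hat H_0$ and $P_0$ be the estimate and projector with which $s_0$ was declared settled. Then $\|\hat M-\hat H_0\Pi\|_F^2\le4T\Lambda^2$.

The vectors $x$ with $Px=x$, $P_0x=0$ and $(I-\Pi)\hat H_0^\top x=0$ form a space of dimension at least $\operatorname{rank}P-k-T$. Its unit vectors satisfy

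$$\|\hat M^\top x\|^2+N^{-2}\|B_0x\|^2<\eta^2,\qquad \|\Pi\hat H_0^\top x\|^2+N^{-2}\|B_0x\|^2\ge4\eta^2 .$$

The triangle inequality in $R^{2n}$ gives $\|(\hat M-\hat H_0\Pi)^\top x\|\ge\eta$. Summing squares over an orthonormal basis and using (A3), we get

$$\operatorname{rank}P\le k+T+4T\Lambda^2/\eta^2\le2k.\qquad□$$

**Lemma 2.4.** *The corrected run uses at most $L$ estimates. All its states satisfy*

$$E\|g_s(\xi)\|^2\le80W,\qquad \|B^{-1}\|\le N,\qquad \|B^{-1}\mu\|\le160W/\gamma. \tag{2.6}$$

*Proof.* Consider any finite initial part of the run, and let $X$ be the sum of the ranks in its expansions. An expansion of rank $r$ raises $\log\det\Sigma$ by at least $\eta r$. Lemma 2.2 therefore gives

$$\eta X\le n\log\big(N^4(1+X+RT)\big).$$

If $X\le N^3$, this yields $X\le8n\Lambda/\eta\le N^3-n$. Since $X$ increases by at most $n$ at a time, $X\le8n\Lambda/\eta$ holds throughout.

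In an expansion, $\|PH_s\|\le3\eta$. By (2.3), all expansions together raise $V$ by at most $4\eta^2X\le32W$. By (2.4) and Lemma 2.3, the enlargements raise it by at most $RTk\le5W$. Initially $V\le2W$, by (A1). By (2.2), each descent step lowers $V$ by at least $\|\hat g\|^2/4$. Since $V\ge0$,

$$V\le40W,\qquad \sum_{\text{descent steps}}\|\hat g\|^2\le160W.$$

There are thus at most $160W/\gamma^2\le640T\Lambda^3/\eta$ descent steps and at most $X/k\le8T\Lambda/\eta^2$ expansions. At most $2RT+1$ other estimates occur, so the total is at most $L$.

The first inequality in (2.6) follows from P1 and $h\ge0$, and the second from $\Sigma\succeq N^{-2}I$. The vector $\mu$ is a sum of earlier steps $-B'\hat g$ with $B'^2\preceq B^2$. Hence $\|B^{-1}\mu\|\le\sum\|\hat g\|\le160W/\gamma$. □

## 3. Convergence of a phase

For a state $s$ define

$$\bar z_s=B^{-1}(\bar x-\mu),\qquad Y_s(z)=-\langle g_s(z),\bar z_s\rangle,\qquad a(s)=-\langle B^{-1}\bar g_s,\bar x\rangle .$$

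These quantities are unknown to the algorithm. The first lemma shows that a small $a(s)$ forces most proximal points into the set $\{h=0\}$. The second shows that an epoch reduces $a$.

**Lemma 3.1.** *For every state $s$ and every $z$,*

$$Y_s(z)\ge D\,\mathbf 1\{h_s(\pi_s(z))>0\}-\tfrac14\|z\|^2. \tag{3.1}$$

*Every settled state of the corrected run satisfies*

$$EY_s(\xi)\le a(s)+320W,\qquad |a(s)|\le N^3,\qquad \|\bar z_s\|\le2N^2. \tag{3.2}$$

*Proof.* Write $g=g_s(z)$ and $\pi=z-g$. Since $\bar z_s$ minimizes $h_s$, we have $\langle g,\pi-\bar z_s\rangle\ge0$. If $h_s(\pi)>0$, then $g$ is a subgradient of $\psi(\mu+B\,\cdot)$ at $\pi$, and (A2) gives $\langle g,\pi-\bar z_s\rangle\ge D$. Also $\langle g,\pi\rangle=\langle g,z\rangle-\|g\|^2\le\|z\|^2/4$. This proves (3.1).

For (3.2), use $EY_s(\xi)=a(s)+\langle\bar g_s,B^{-1}\mu\rangle$ and $\|\bar g_s\|\le2\gamma$, together with (2.1) and (2.6). □

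**Lemma 3.2.** *Suppose an epoch of the corrected run has reference state $s_0$ and produces the new reference state $s'$. Conditionally on the history before the epoch,*

$$E\,a(s')\le\tfrac12a(s_0)+165\,n\Lambda .$$

*Proof.* Put $Y=Y_{s_0}$ and $\bar z=\bar z_{s_0}$. Let $w_t,\Pi_t$ be the values of $w,\Pi$ after $t$ passages through Step 1c, and set $Y_t=E_\xi Y(w_t+\Pi_t\xi)$.

Condition on everything before the $t$-th draw of $\zeta$. Then $s_t$, $b$, $e$, $\Pi_t$ and $M=M(s_0,w_{t-1},\Pi_{t-1})$ are fixed. The function

$$\varphi(r)=E_\xi Y(w_{t-1}+re+\Pi_t\xi)$$

is $2N^2$-Lipschitz, and $Y_t=\varphi(\zeta)$. For a standard normal variable $\zeta_0$, the definition of $M$ gives the identity

$$E(1+\|b\|\zeta_0)\varphi(\zeta_0)=Y_{t-1}-\langle Mb,\bar z\rangle. \tag{3.3}$$

The signed measure on the left and the law of $\zeta$ both have mass one. Subtracting $\varphi(0)$ and estimating the Gaussian tails, we see that $E\varphi(\zeta)$ differs from (3.3) by at most $CN^2\exp(-\Lambda^2/4)\le1/2$.

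The variance bound in P2 gives $\|M\|\le1$. By (2.5) and (2.6),

$$\langle Mb,B_0^{-1}\mu_0\rangle\le\frac{160W}{\gamma\Lambda}=\frac{320\,n\Lambda}T .$$

By (2.5) and the accuracy of $\hat M$ and $\hat g_t$,

$$-\langle Mb,B_0^{-1}\bar x\rangle\le-\frac2Ta(s_t)+\frac1\Lambda+\frac3N .$$

The conditional expectation of $Y_t$ is therefore at most

$$Y_{t-1}-\frac2Ta(s_t)+\frac{320\,n\Lambda}T+1 .$$

By Lemma 3.1, $Y_0\le a(s_0)+320W$ and $Y_T\ge-(\|w_T\|^2+n)/4\ge-n/2$. Summing over $t$, we obtain

$$2E\,a(s')=\frac2T\sum_{t=1}^TE\,a(s_t)\le a(s_0)+320W+320\,n\Lambda+T+\frac n2\le a(s_0)+330\,n\Lambda.\qquad□$$

**Lemma 3.3.** *With probability at least $3/4$, no estimate needs correction and the computation in Step 3 satisfies (6.1).*

*Proof.* We work in the corrected run. By (2.6), Proposition 6.1 applies to every $h_s$, with exceptional probabilities at most $3Je^{-40W}$.

The samples in Steps S1 and 3 are standard Gaussian. For those in Step 1a, note that the density of $\zeta$ is at most three times the standard normal density. Condition on the history before the epoch. For any Borel set $Z'$ determined by that history, induction on $t$ gives

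$$\Pr(w_t+\Pi_t\xi\in Z')\le3^t\Pr(\xi\in Z').$$

Take for $Z'$ the complement of the set $Z$ of Proposition 6.1. The probability that some sample lies outside its set $Z$, or violates (6.1), is then at most

$$(LN^{12}+1)(3^T+1)\,3Je^{-40W}\le1/8,$$

by (2.1). Outside this event, the inexact evaluation of $g_s$ changes each average by at most $2n2^{-J}\le N^{-3}/2$.

By (2.6) and P1, $\|g_s(z)\|\le2\sqrt n+\|z\|$. The exact summands therefore have second moments at most $Cn^2$. By Chebyshev's inequality, the sampling error of one estimate exceeds $N^{-3}/2$ with conditional probability at most $CN^{-4}$. A union bound over at most $L\le n$ estimates completes the proof. □

**Theorem 3.1.** *Under (A1)–(A3), the Phase Algorithm finds a point with $\psi\le1$ with probability at least $1/2$. It uses $N^{12}$ processors and $O(\alpha^{-6}n^{1/3}\Lambda^5)$ rounds.*

*Proof.* By Lemma 3.2 and (3.2), the last reference state $s$ of the corrected run satisfies

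$$E\,a(s)\le2^{-R}N^3+330\,n\Lambda\le1+330\,n\Lambda .$$

Lemma 3.1 now gives

$$D\Pr\big(h_s(\pi_s(\xi))>0\big)\le E\,a(s)+320W+n/4\le340\,n\Lambda .$$

Thus $h_s(\pi_s(\xi))=0$ with probability at least $7/8$. If the event of Lemma 3.3 also occurs, the actual and corrected runs coincide, and the output has $h\le28n^22^{-J}\le1$. The number of rounds is at most $J(L+1)$. □

## 4. Rate of convergence

We apply successive phases to rescaled copies of the objective.

**Theorem 4.1.** *Let $1\le m<n$ and $0<\varepsilon\le1/2$. There is a randomized algorithm with at most $(n/\varepsilon)^C$ processors, solving subproblems (1.2), that uses at most*

$$C(n-m)^{1/3}\Big(\frac nm\log\frac n\varepsilon\Big)^C$$

*rounds. For every $f\in\mathcal F_n$, it returns a point $x$ with $f(x)-f^*\le\varepsilon$ with probability at least $1-\varepsilon$.*

*Proof.* Put $f_\varepsilon=f+\frac\varepsilon2\|\cdot\|^2$. Its minimizer lies in the unit ball, and $f^*\le\min f_\varepsilon\le f^*+\varepsilon/2$. It suffices to minimize $f_\varepsilon$ to accuracy $\varepsilon/2$. A subproblem for a positive multiple of $f_\varepsilon$ is a subproblem for $f$, since the added quadratic can be merged with $\frac12\|y\|^2$.

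*Case 1: $m\le n/2$.* Here $n\le2(n-m)$. Take $N=\lceil n/\varepsilon\rceil^3$.

If (A3) fails, then $n^{1/3}\le C\alpha^{-9}\Lambda^5$. The center of gravity method on the unit ball [15] then needs only $O(n\Lambda)=O(\alpha^{-18}n^{1/3}\Lambda^{11})$ rounds.

Suppose (A3) holds. Start at $x=0$ and repeat the following stage. For each power of two $\Delta\in[\varepsilon/4,1]$, run $N$ independent phases for

$$\psi(u)=W+\frac{D+W}\Delta\big(f_\varepsilon(x+u)-f_\varepsilon(x)\big).$$

All these phases run in parallel. Replace $x$ by the best of $x$ and the resulting points $x+u$.

Since $f(0)-f^*\le1$, every iterate satisfies $\|x\|^2\le2/\varepsilon$, and its gap $\Gamma=f_\varepsilon(x)-\min f_\varepsilon$ is at most 1. The bound on subgradients gives

$$E|f_\varepsilon(x+\xi/N)-f_\varepsilon(x)|\le C\sqrt{n/\varepsilon}\,/N .$$

Hence $Eh(\xi/N)\le W+C\Lambda N^{-1/2}\le2W$, which is (A1).

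If $\Gamma>\varepsilon/2$, one of the values $\Delta$ lies in $(\Gamma/2,\Gamma]$, and (A2) holds for it. By Theorem 3.1, except with probability $2^{-N}$, one of its phases finds $\psi(u)\le1\le W/2$. The gap then falls by at least

$$\frac{W\Delta}{2(D+W)}\ge c\eta\Gamma .$$

Thus $O(\Lambda/\eta)$ stages suffice, with total failure probability at most $N2^{-N}\le\varepsilon$. They take $O(\alpha^{-9}n^{1/3}\Lambda^7)$ rounds.

*Case 2: $m>n/2$.* Put $r=n-m$, fix a subspace $U$ of dimension $n-2r$, and define

$$\tilde f(z)=\min_{u\in U}f_\varepsilon(z+u),\qquad z\in U^\perp .$$

The minimizer $u(z)$ satisfies $\frac\varepsilon2\|u(z)\|^2\le f(z)-f^*\le(1+\|z\|)^2$. The subgradients of $\tilde f$ at $z$ are those of $f_\varepsilon$ at $z+u(z)$ that lie in $U^\perp$. Consequently $(\sqrt\varepsilon/5)\tilde f\in\mathcal F_{2r}$.

A subproblem in $r$ variables for this function is a subproblem in $r+\dim U=m$ variables for $f$. Apply Case 1 with accuracy $\varepsilon^{3/2}/10$, and recover $u(z)$ in one more round. □

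## 5. A lower bound

We allow more general subproblems in this section. A processor may choose any proper closed convex function $q$ whose domain lies in an affine subspace of dimension at most $m$. For strongly convex $f$, it receives the minimizer $x$ of $f+q$, the value $f(x)$, and the element of least norm in $\partial f(x)\cap(-\partial q(x))$.

This includes (1.2) and the unregularized subproblems of [9]. It also includes the synchronization problem of [9] when $p+1\le m$.

In this section $T$ is any integer with

$$1\le T\le c_3\Big(\frac{n-m}{\log(np)}\Big)^{1/3}, \tag{5.1}$$

where $c_3$ is a small absolute constant. Put

$$\kappa=\frac{n-m}n,\quad \omega=16\sqrt{\frac{\log(np)}n},\quad \sigma=\sqrt{\frac\kappa{320T}},\quad \chi=\frac\sigma{\sqrt T},\quad \delta=\frac\chi{64T}.$$

For small $c_3$ we have $\omega T\le\sigma$, $T\omega^2\le1/4$ and $T\le\kappa n/4$.

Let $v_1,\dots,v_T$ be uniformly random orthonormal vectors. Write $x^{(t)}$ for the component of $x$ orthogonal to $v_1,\dots,v_t$. With $\beta_j=\frac12-\frac j{4T}$, define

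$$C_t=\{y:\ \|y\|\le1,\ |\langle v_j,y\rangle|\le\omega\text{ for }j\le t\},\qquad \nu_t(x)=\max_{y\in C_t}\langle y,x\rangle,$$

$$f_t(x)=\max_{j\le t}\{\beta_j\nu_t(x)-\sigma\langle v_j,x\rangle-j\delta\},\qquad f=f_T+2\chi\|\cdot\|^2 .$$

The first lemma says that a subproblem chosen without knowledge of $v_t$ cannot move far along $v_t$, compared with its movement in the remaining directions.

**Lemma 5.1.** *Fix $v_1,\dots,v_{t-1}$ and $q$. Put $\tilde q=q+2\chi\|\cdot\|^2$, and let $x$ minimize $f_t+\tilde q$. With probability at least $1-4(np)^{-4}$ over $v_t$,*

$$|\langle v_t,x\rangle|\le\frac{\|x^{(t)}\|}{8\sigma T}. \tag{5.2}$$

*Proof.* Decompose vectors as $z=z^\parallel+z^\perp$, where $z^\perp=z^{(t-1)}$. For $a\in\operatorname{span}(v_1,\dots,v_{t-1})$ and $r\ge0$, set

$$\Phi(a,r)=\max_{j\le t,\ y}\Big\{\beta_j\Big(\langle y,a\rangle+r\sqrt{1-\|y\|^2}\Big)-\sigma\langle v_j,a\rangle-j\delta\Big\}.$$

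Here $y$ ranges over the vectors in that span with $|\langle y,v_i\rangle|\le\omega$ for $i<t$. The function $\Phi$ does not depend on $v_t$. It is a maximum of affine functions whose slopes in $r$ lie in $[1/5,1/2]$, and

$$f_t(z)\ge\Phi(z^\parallel,\|z^{(t)}\|)-\sigma|\langle v_t,z\rangle|. \tag{5.3}$$

We use twice that a subgradient of the maximum of a compact family of affine functions is a convex combination of active gradients.

Let $x'$ minimize $\Phi(z^\parallel,\|z^\perp\|)+\tilde q(z)$, with optimal value $\lambda'$, and put $r'=\|x'^\perp\|$. Optimality provides an affine function $\ell'$, a number $\rho'\in[1/5,1/2]$ and a vector $y'$ with $\|y'\|\le1$ such that $\langle y',x'^\perp\rangle=r'$ and

$$\ell'(a)+\rho'r\le\Phi(a,r),\qquad \ell'(z^\parallel)+\rho'\langle y',z^\perp\rangle+\tilde q(z)\ge\lambda' \tag{5.4}$$

for all $a,r,z$.

The space $\mathcal V=\operatorname{span}\{z^\perp:z\in\operatorname{dom}q\}$ has dimension at most $m+1$. Projecting $y'$ onto $\mathcal V$ preserves the properties above, so we may assume $y'\in\mathcal V$. They also imply $x'^\perp=r'y'$. None of these objects depends on $v_t$. By P2 and (5.1), with the stated probability,

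$$|\langle v_t,y'\rangle|\le\omega,\qquad \operatorname{dist}(v_t,\mathcal V)^2\ge\kappa/2 .$$

Assume these inequalities, and put $r=\|x^{(t)}\|$. If $r=0$, then $\langle v_t,x\rangle v_t\in\mathcal V$, so $\langle v_t,x\rangle=0$. Otherwise write $x^\perp=r(u+\theta v_t)$ with $u=x^{(t)}/r$. Put $d=1-\langle u,y'\rangle\ge0$ and $\lambda=f_t(x)+\tilde q(x)$. From (5.3), (5.4) and $\omega\le\sigma$,

$$\lambda\ge\lambda'+r(d/5-2\sigma|\theta|). \tag{5.5}$$

Next, $x$ minimizes the sum of $\tilde q$ and a convex combination of the affine pieces of $f_t$ active at $x$. Since $r>0$, every maximizer $y$ in $\nu_t(x)$ has $\|y\|=1$, and $y^{(t)}$ is a positive multiple of $u$. The combination therefore has the form

$$z\mapsto\ell(z^\parallel)+b\langle v_t,z\rangle+\rho\langle u,z\rangle,$$

where $|b|\le2\sigma$, $\rho\ge1/5$, and $\ell(a)+\rho r''\le\Phi(a,r'')$ for all $a$ and $r''\ge0$. Evaluation at $x'$ gives

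$$\lambda\le\lambda'-r'(d/5-2\sigma\omega). \tag{5.6}$$

Together, (5.5) and (5.6) imply $d\le10\sigma\max(|\theta|,\omega)$. Since $\theta v_t+(u-y')\in\mathcal V$,

$$\tfrac12\kappa\theta^2\le\|u-y'\|^2\le2d\le20\sigma\max(|\theta|,\omega).$$

Hence $|\theta|\le40\sigma/\kappa=1/(8\sigma T)$. □

**Lemma 5.2.** *Let $t<T$ and $g\in\partial f_t(x)$. Suppose that (5.2) holds and that*

$$|\langle v_j,x\rangle|\le\omega\|x^{(t)}\|,\qquad |\langle v_j,g\rangle|\le\omega/4\qquad(j>t). \tag{5.7}$$

*Then $f_T(x)=f_t(x)$ and $g\in\partial f_T(x)\subset\partial f_t(x)$.*

*Proof.* A maximizer $y$ in $\nu_t(x)$ can be chosen with $y^{(t)}$ a multiple of $x^{(t)}$. By (5.7) it belongs to $C_T$. Thus $\nu_T(x)=\nu_t(x)\ge\|x^{(t)}\|$.

For $j>t$, the $j$-th term of $f_T(x)$ minus the $t$-th term is at most

$$\Big(-\frac1{4T}+\sigma\omega+\frac1{8T}\Big)\|x^{(t)}\|-\delta\le-\delta .$$

Since $\nu_T\le\nu_t$, we have $f_T\le f_t$ near $x$, with equality at $x$. This proves the inclusion.

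Finally, $g=\bar\beta y-\sigma\sum\lambda_jv_j$, where the $\lambda_j$ are convex weights on active indices $j\le t$, $\bar\beta=\sum\lambda_j\beta_j\ge1/4$, and $y\in\partial\nu_t(x)$. By (5.7), $y\in C_T$. Hence $y\in\partial\nu_T(x)$ and $g\in\partial f_T(x)$. □

**Theorem 5.1.** *Let $1\le m<n$, and let $T$ satisfy (5.1). For every randomized algorithm with $p$ processors and fewer than $T$ rounds of the subproblems above, there is a strongly convex $f\in\mathcal F_n$ for which the output $\hat x$ satisfies*

$$f(\hat x)-f^*\ge\frac cT\sqrt{\frac{n-m}n}\ge cn^{-1/2}$$

*with probability at least $1-1/n$.*

*Proof.* The function $f_T$ is 1-Lipschitz, and $4\chi\le1$. For $\bar v=T^{-1/2}\sum v_j$ we have $\nu_T(\bar v)\le\omega\sqrt T\le\chi$, so $f(\bar v/8)\le-\chi/32$. Averaging the terms of $f_T$ gives

$$f(x)\ge2\chi\|x\|^2-\chi\|x\|-\chi/64,$$

which is positive outside the unit ball. Thus $f\in\mathcal F_n$ and $f^*\le-\chi/32$.

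Fix the random choices of the algorithm, and answer round $t$ using $f_t+2\chi\|\cdot\|^2$ in place of $f$. The subproblems of round $t$ then depend only on $v_1,\dots,v_{t-1}$, and their answers only on $v_1,\dots,v_t$. The output depends only on $v_1,\dots,v_{T-1}$.

Write each returned subgradient as $g+4\chi x$, so that $g\in\partial f_t(x)$ and $\|g\|\le1$. By P2, each inequality in (5.7) fails with probability at most $2(np)^{-4}$. The same holds for

$$|\langle v_T,\hat x\rangle|\le\omega\|\hat x^{(T-1)}\|. \tag{5.8}$$

By Lemma 5.1 and a union bound, with probability at least $1-1/n$ all answers satisfy (5.2) and (5.7), and (5.8) holds.

On this event, Lemma 5.2 shows that every answer is valid for $f$. The inclusion of subdifferentials shows that its subgradient is still the one of least norm. The simulated run is therefore the actual run on $f$.

By (5.8), $\nu_T(\hat x)\ge\|\hat x^{(T-1)}\|$. The last term of $f_T$ then gives $f(\hat x)\ge-T\delta=-\chi/64$, so the error is at least $\chi/64$. Averaging over the choices of the algorithm yields one fixed $f$ with the asserted probability. □

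**Corollary 5.1.** *Fix $\alpha_0\in(0,1)$, $a\ge1$, and an integer $b$ sufficiently large in terms of $a$. Let $n$ be large, $\alpha_0n\le m<n$ and $p=n^b$. The least number of rounds of subproblems (1.2) that guarantees accuracy $n^{-a}$ on $\mathcal F_n$ with probability $2/3$, for every selection rule, is $(n-m)^{1/3}$ up to factors polylogarithmic in $n$.*

*Proof.* Combine Theorems 4.1 and 5.1. If no integer satisfies (5.1), then $n-m=O(\log n)$, and the trivial lower bound of one round suffices. □

## 6. Appendix

Let $h:R^n\to R$ be convex, with $F,g,\pi$ as in P1. The following iteration approximates $g(z)$ and $\pi(z)$ by subproblems in $m$ variables.

**Subspace Proximal Point Algorithm**

**Step 0.** Set $v_0=0$.

**Step 1.** For $j=0,\dots,J-1$, draw a fresh $n\times m$ matrix $A$ with independent $N(0,1/m)$ entries. Solve the subproblem for $h$ with matrix $A$ and point $z-v_j+AA^\top v_j$. Call the returned point $u_{j+1}$ and the returned subgradient $v_{j+1}$.

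**End of the Subspace Proximal Point Algorithm**

Put $\mathcal R_z(t)=EF(z+t\xi)-F(z)$.

**Lemma 6.1.** *There is an absolute constant $c_1\in(0,1)$ with the following property. Suppose $r>0$, $\|v_j-g(z)\|\le2r$, and $\mathcal R_z(t)\le r^2$ for $t=r/(c_1\sqrt m)$. Then $\|v_{j+1}-g(z)\|\le r$ with conditional probability at least $1-2\exp(-c_1^2m)$.*

*Proof.* Write $g=g(z)$, $\pi=\pi(z)$, $d=v_j-g$, $d'=v_{j+1}-g$ and $K=AA^\top-I$. The function

$$\mathcal D(w)=h^*(g+w)-h^*(g)-\langle\pi,w\rangle$$

is closed, convex and nonnegative, and vanishes at $0$. By (1.3), $u_{j+1}-\pi=Kd-AA^\top d'$. Since $u_{j+1}\in\partial h^*(v_{j+1})$, the inequality

$$\mathcal D(w)+\|A^\top w\|^2\le\langle Kd,w\rangle$$

holds at $w=d'$. By convexity it holds on the segment $[0,d']$.

Let $S=\{w:\mathcal D(w)+\|w\|^2\le r^2\}$. If $d'\notin S$, some $w$ on this segment has $\mathcal D(w)+\|w\|^2=r^2$. For this $w$,

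$$2r^2\le2\langle K(d-w),w\rangle=\langle Kd,d\rangle-\langle K(d-w),d-w\rangle-\langle Kw,w\rangle .$$

On the other hand, the dual formula in P1 gives

$$F(z+t\xi)-F(z)-t\langle g,\xi\rangle=\max_w\{t\langle\xi,w\rangle-\mathcal D(w)-\tfrac12\|w\|^2\}.$$

Hence $\mathrm{gw}(S)\le(r^2+\mathcal R_z(t))/t\le2c_1r\sqrt m$.

The sets $S$ and $d-S$ have the same Gaussian width and lie in the ball of radius $3r$. Apply P3 to both with $u=c_1\sqrt m$. For small $c_1$, with the stated probability, $|\langle Kx,x\rangle|\le r^2/2$ on both sets. The three terms above then sum to at most $3r^2/2$, a contradiction. Thus $d'\in S$. □

The next lemma uses a Gaussian change of variables of the kind found in transport inequalities, compare [18].

**Lemma 6.2.** *Let $t,u>0$, and put $\theta(z)=\|g(z)\|+t\sqrt n$. Outside a set of standard Gaussian measure at most $e^{-u}$,*

$$\mathcal R_z(t)\le t^2\big(\theta(z)\|z\|+\tfrac12\theta(z)^2+u\big).$$

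*Proof.* Define

$$\Psi(z)=t^{-2}\int_0^{t^2}EF(z+\sqrt s\,\xi)\,ds .$$

For $s>0$ the integrand is smooth, with Hessian between $0$ and $I$. By dominated convergence, $\Psi$ is $C^2$ with the same Hessian bounds. Also $\|\nabla\Psi\|\le\theta$. The heat equation gives

$$\mathcal R_z(t)=\tfrac12t^2\operatorname{tr}\nabla^2\Psi(z)\le t^2\log\det(I+\nabla^2\Psi(z)).$$

The map $z\mapsto z+\nabla\Psi(z)$ is a diffeomorphism of $R^n$. Therefore

$$E\Big[\det(I+\nabla^2\Psi(\xi))\exp\big(-\langle\nabla\Psi(\xi),\xi\rangle-\tfrac12\|\nabla\Psi(\xi)\|^2\big)\Big]=1 .$$

Markov's inequality completes the proof. □

**Proposition 6.1.** *Let $c_2=(c_1^3/24)^2$, $\alpha=m/n$ and $J\ge1$. Suppose $E\|g(\xi)\|^2\le c_2\alpha^3n$, and put $\vartheta=3J\exp(-c_2\alpha^3n/2)$. There is a Borel set $Z$ of standard Gaussian measure at least $1-\vartheta$ on which $\|z\|\le2\sqrt n$. For each $z\in Z$, with probability at least $1-\vartheta$,*

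$$\|v_J-g(z)\|\le2^{-J}\sqrt n,\qquad h(u_J)\le h(\pi(z))+28n^22^{-J}. \tag{6.1}$$

*Proof.* Put $r_0=2\sqrt{c_2\alpha^3n}\le\sqrt n$, $r_j=2^{-j}r_0$ and $t_j=r_j/(c_1\sqrt m)$. Let $Z$ be the set on which $\|z\|\le2\sqrt n$, $\|g(z)\|\le r_0$, and the inequality of Lemma 6.2 holds for $t_1,\dots,t_J$ with $u=c_1^2m/2$. By P2 and that lemma, its measure is at least $1-\vartheta$.

On $Z$ we have

$$\|g(z)\|+t_j\sqrt n\le\frac{2r_0}{c_1\sqrt\alpha}=\frac{c_1^2}6\alpha\sqrt n .$$

It follows that $\mathcal R_z(t_j)\le c_1^2mt_j^2=r_j^2$. By Lemma 6.1 and induction, $\|v_j-g(z)\|\le r_j$ for all $j\le J$, except with probability $2J\exp(-c_1^2m)$. By P2, the last matrix satisfies $\|A\|_F^2\le4n$, except with probability $e^{-nm/2}$. These probabilities sum to at most $\vartheta$.

Outside these exceptional events, (1.3) gives $\|u_J-\pi(z)\|\le2r_J+4n\cdot3r_J\le14nr_J$. Since $v_J\in\partial h(u_J)$ and $\|v_J\|\le2r_0$,

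$$h(u_J)-h(\pi(z))\le28nr_0r_J\le28n^22^{-J}.\qquad□$$

## REFERENCES

[1] E. BALKANSKI, Y. SINGER. Parallelization does not accelerate convex optimization: adaptivity lower bounds for non-smooth convex minimization. arXiv:1808.03880.

[2] S. BUBECK, Q. JIANG, Y. T. LEE, Y. LI, A. SIDFORD. Complexity of highly parallel non-smooth convex optimization. *Adv. Neural Inf. Process. Syst.* **32** (2019); arXiv:1906.10655.

[3] R. H. BYRD, J. NOCEDAL. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.* **26** (1989), 727–739.

[4] J. DIAKONIKOLAS, C. GUZMÁN. Lower bounds for parallel and randomized convex optimization. arXiv:1811.01903.

[5] Y. DRORI, A. B. TAYLOR. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.* **184** (2020), 183–220.

[6] J. C. DUCHI, P. L. BARTLETT, M. J. WAINWRIGHT. Randomized smoothing for stochastic optimization. *SIAM J. Optim.* **22** (2012), 674–701.

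[7] R. ELDAN. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23** (2013), 532–569.

[8] M. C. FERRIS, O. L. MANGASARIAN. Parallel variable distribution. *SIAM J. Optim.* **4** (1994), 815–832.

[9] M. FUKUSHIMA. Parallel variable transformation in unconstrained optimization. *SIAM J. Optim.* **8** (1998), 658–672.

[10] J.-B. HIRIART-URRUTY, C. LEMARÉCHAL. *Convex Analysis and Minimization Algorithms.* Springer, Berlin, 1993.

[11] J. LACOTTE, M. PILANCI. Adaptive and oblivious randomized subspace methods for high-dimensional optimization: sharp analysis and lower bounds. arXiv:2012.07054.

[12] M. LEDOUX. *The Concentration of Measure Phenomenon.* Amer. Math. Soc., Providence, 2001.

[13] C. LIAW, A. MEHRABIAN, Y. PLAN, R. VERSHYNIN. A simple tool for bounding the deviation of random matrices on geometric sets. arXiv:1603.00897.

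[14] A. NEMIROVSKI. On parallel complexity of nonsmooth convex optimization. *J. Complexity* **10** (1994), 451–463.

[15] A. NEMIROVSKI, D. YUDIN. *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York, 1983.

[16] L.-P. PANG, Z.-Q. XIA. A PVT-type algorithm for minimizing a nonsmooth convex function. *Serdica Math. J.* **29** (2003).

[17] M. PILANCI, M. J. WAINWRIGHT. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. *J. Mach. Learn. Res.* **17** (2016).

[18] M. TALAGRAND. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6** (1996), 587–600.

[19] L. ZHANG, M. MAHDAVI, R. JIN, T. YANG, S. ZHU. Recovering the optimal solution by dual random projection. *Proc. 26th Conference on Learning Theory*, 2013.
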